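# Sharp tail thresholds for variational community detection in weighted networks

Claude

*Autonomous unpublished manuscript*

**Public summary**

■ Determine how heavy the edge weights may be before the Gaussian variational estimator becomes inconsistent.

■ Find the order of the number of misclassified nodes when all parameters are estimated.

■ Show that clipping the weights restores exact recovery at the optimal separation.

**Abstract:** Liu, Zhang and Li studied the consistency of the maximum likelihood and variational estimators in the weighted stochastic block model with normal weights. We remove the normality assumption and locate the boundary of consistency. Let the weights have tail index $p$, and let the communities be separated by $\delta$. For $2<p<6$, both estimators are consistent if $n\delta\gg n^{4/(p+2)}$ and inconsistent if $n\delta\ll n^{4/(p+2)}$. For $p\ge6$ it suffices that $n\delta^2\to\infty$, and for fixed distributions a finite variance suffices. Above the boundary, the variational estimator misclassifies at most order $n^2(n\delta)^{-p/2}+ne^{-cn\delta^2}$ nodes, and the first term cannot be improved. Below it, an entire community is lost. A clipped estimator achieves exact recovery down to the minimax order of separation.

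**Keywords:** weighted network; variational EM; heavy tails; misspecification; asymptotic consistency

**2020 Mathematics Subject Classification:** 05C80; 62F12; 62F35

## 1 Introduction

Edge weights such as traffic volumes or interaction counts carry much of the information about communities in a network. A convenient way to use them is to give each pair of communities its own normal distribution and to maximize a variational bound on the likelihood [1, 2]. The normal distribution is usually only a working model, and real weights often have much heavier tails.

The related theory falls into three groups. The first concerns global maximizers in correctly specified models. Consistency and asymptotic normality are known for binary networks [3, 4] and for one-parameter exponential families [5, 6]. The closest work is that of Liu, Zhang and Li [1]. Their Theorems 1 and 2 give consistency for normal weights with unknown means and variances, and their Theorem 3 gives community recovery when the true parameters are supplied.

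The second group concerns error rates. Variational iterations are analyzed for binary networks in Refs. [7, 8], and a pseudo-likelihood method for normal weights in Ref. [9]. Information-theoretic limits for weighted networks are given in Refs. [10, 11].

The third group concerns robustness. Criteria built from block means remain consistent under misspecification [12], and ranks make spectral clustering robust [13].

These results do not describe how a criterion that also fits block variances reacts to large weights. In this study, we show that it can fail in two ways. A single large weight can pull one of its endpoints into the wrong community. Many large weights together can form a false community and force two true ones to merge. We find the threshold for each effect, with matching upper and lower bounds. To our knowledge, both thresholds are new.

Sections 2 and 3 define the model and the estimators. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the Appendix.

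## 2 Weighted stochastic block model

Let $z^*\in[K]^n$ be the true labels, on which we condition, and let $n_k$ be the size of community $k$. The weights $a_{ij}=a_{ji}$, $i<j$, are independent, and $a_{ij}\sim F_{z_i^*z_j^*}$. The distributions $F_{kl}=F_{lk}$ may depend on $n$, may have different shapes, and may be discrete. Write $\Delta^*_{kl}=(\mu^*_{kl},\sigma^{*2}_{kl})$ for the mean and variance of $F_{kl}$.

The fitted model is that of Ref. [1]. Let $f_\theta$ be the normal density with parameter $\theta=(\mu,\sigma^2)$. For $\Theta=(\alpha,\Delta)$, put

$$\ell(z,\Delta)=\sum_{i<j}\log f_{\Delta_{z_iz_j}}(a_{ij}),\qquad P_\Theta(A)=\sum_{z\in[K]^n}e^{\ell(z,\Delta)}\prod_i\alpha_{z_i}.$$

Here $\alpha$ ranges over the simplex, $\Delta$ is symmetric, the means are unrestricted, and $T_n^{-1}\le\sigma^2_{kl}\le T_n$. We write $\hat\Delta$ for the block parameters of any maximizer of $P_\Theta(A)$.

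## 3 Variational estimator

Let $\beta$ be an $n\times K$ matrix whose rows are probability vectors. Let $E_\beta$ denote expectation over independent labels $z_i\sim\beta_i$. The variational estimator $(\hat\beta,\hat\alpha^v,\hat\Delta^v)$ is any global maximizer of

$$\mathcal L(\beta,\Theta)=E_\beta\,\ell(z,\Delta)-\sum_{i,k}\beta_{ik}\log(\beta_{ik}/\alpha_k).$$

It is a fixed point of the variational EM updates. Thus $\hat\alpha^v_k=n^{-1}\sum_i\hat\beta_{ik}$, and

$$\hat\beta_{ik}\propto e^{s_{ik}},\qquad s_{ik}=\log\hat\alpha^v_k+\sum_{j\ne i}\sum_r\hat\beta_{jr}\log f_{\hat\Delta^v_{kr}}(a_{ij}).\tag{1}$$

The pair $\hat\Delta^v_{kl}$ is the mean and variance of the $a_{ij}$ under the weights $\hat\beta_{ik}\hat\beta_{jl}$, with the variance projected onto $[T_n^{-1},T_n]$.

The estimated labels are $\hat z_i\in\arg\max_k\hat\beta_{ik}$. Let $\operatorname{err}(\hat z)$ be the number of misclassified nodes, minimized over permutations of the labels.

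## 4 Theoretical results

We write $x_n\prec y_n$ for $x_n=o(y_n)$, and "whp" for "with probability tending to one". The letters $c,C$ denote positive constants that do not depend on $n$. Let $\mathrm{KL}(\theta,\theta')=\int f_\theta\log(f_\theta/f_{\theta'})$. The loss used in Ref. [1] is

$$d(\Delta,\Delta^*)=\min_\pi\sum_{k,l}\mathrm{KL}(\Delta^*_{kl},\Delta_{\pi(k)\pi(l)}),$$

where $\pi$ runs over permutations. The separation of the communities is measured by

$$\delta_{kl}=\max_r|\Delta^*_{kr}-\Delta^*_{lr}|,\qquad \delta=\min_{k\neq l}\delta_{kl}.$$

**Assumption 1.** $K\ge2$ is fixed. For some $c_0>0$ and all $k,l$, we have $n_k\ge c_0n$, $\sigma^{*2}_{kl}\ge c_0$ and $2/T_n\le\sigma^{*2}_{kl}\le T_n/2$.

**Assumption 2.** For some $p>2$ and $C_0$, $P(|a_{ij}|>x)\le C_0x^{-p}$ for all $i<j$ and $x>0$.

**Assumption 3.** $n\delta\succ M_n:=\max\{n^{4/(p+2)},n^{1/2}\}$ and $\log T_n\prec n\delta^2$.

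Assumption 2 keeps the true means and variances bounded. The condition on $T_n$ in Assumption 3 follows from the condition on $\delta$ when $T_n$ is bounded. For the lower bounds, we call a block *heavy* if its weights also satisfy $P(|a_{ij}|>x)\ge c_0x^{-p}$ for all $x\ge1$.

### 4.1 Consistency and inconsistency in estimating the model parameters

Let $\xi(a)=(a,a^2)$, and let $m^*_{kl}$ be its mean under $F_{kl}$. Define the $\mathbb R^2$-valued noise matrix $W$ by $W_{ij}=\xi(a_{ij})-m^*_{z_i^*z_j^*}$ and $W_{ii}=0$. For such a matrix, $\|\cdot\|$ is the sum of the operator norms of its two coordinates, and $\|\cdot\|_1$ is the sum of the lengths of its entries. Split the noise at level $t$ by

$$Y^t_{ij}=\xi(a_{ij})\mathbf 1\{a_{ij}^2>t\},\qquad U^t=W-Y^t.$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Uniformly over $\max\{n^{1/2},n^{3/(p+1)}\}\le t\le n^2$,

$$E\|U^t\|\le Ct,\qquad E\|Y^t\|_1\le Cn^2t^{1-p/2}.$$

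Let $\ell^*=\ell(z^*,\Delta^*)$ and $Q(z,\Delta)=\sum_{i<j}\min\{1,|\Delta_{z_iz_j}-\Delta^*_{z_i^*z_j^*}|^2\}$.

**Proposition 1.** Suppose Assumption 1 holds and the $a_{ij}^2$ are uniformly integrable. Then whp, for every decomposition $W=U+Y$, every $T\ge2$, every $z$ and every $\Delta$ with variances at least $1/T$,

$$\ell(z,\Delta)-\ell^*\le CR-c\,Q(z,\Delta),\qquad R=\|U\|^2+\|Y\|_1+n\log T.\tag{2}$$

The same holds if the weights in $\ell$ and $W$ are clipped at a deterministic level tending to infinity, with $\Delta^*$ and $m^*$ unchanged.

The level $t=n^{4/(p+2)}$ balances the first two terms of $R$. This leads to the main theorem.

**Theorem 1.** (a) Under Assumptions 1–3,

$$d(\hat\Delta,\Delta^*)+d(\hat\Delta^v,\Delta^*)=O_P\Big(\frac{M_n^2+n\log T_n}{n^2}\Big)=o_P(\delta^2).$$

(b) Suppose Assumption 1 holds, the $a_{ij}^2$ are uniformly integrable, $\delta\ge c_0$ and $\log T_n\prec n$. Then both losses tend to zero in probability.

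For fixed distributions, part (b) needs only a finite variance, without which $\Delta^*$ is undefined. It also allows $T_n=e^{o(n)}$, whereas Ref. [1] requires $T_n\prec n^{1/2}$. Part (a) allows vanishing separation, and the next theorem shows that its threshold is sharp.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $2<p<6$, some diagonal block is heavy, and $\log T_n\prec n$. If $n\delta\prec n^{4/(p+2)}$, then for every sequence $\zeta_n\to0$,

$$P\big(d(\hat\Delta,\Delta^*)\le\zeta_n\big)\to0,\qquad P\big(d(\hat\Delta^v,\Delta^*)\le\zeta_n\big)\to0.$$

Moreover, the smallest community of $\hat z$ has $o_P(n)$ nodes, so $\operatorname{err}(\hat z)\ge(c_0-o_P(1))n$.

The mechanism is as follows. About $M_n$ edges have squared weight above $M_n$. Collecting their endpoints in one community with an inflated variance gains order $M_n^2$ in log-likelihood. Freeing a label for that community, by merging two true ones, costs only order $n^2\delta^2$.

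The proofs of Theorems 1 and 2 need only that the uniform vector $\alpha$ is admissible. The lower bound on $\alpha$ imposed in Ref. [1] therefore does not prevent this failure.

### 4.2 Error rates in estimating community structure

Let $\beta^*$ be the membership matrix of $z^*$. With $t_0=n^{2/5}$, define the centered row sums $X=(U^{t_0}-EU^{t_0})\beta^*$.

**Lemma 2.** Suppose Assumptions 1–3 hold and $M_n\le t\le n\delta$.

(a) Whp, $\max_{i,r}|(U^t\beta^*)_{ir}-X_{ir}|\le Ct$ and $\max_i\sum_j|U^t_{ij}|\le Cn$, where $C$ does not depend on $t$.

(b) For each fixed $x>0$ and large $n$, $P(|X_{ir}|>xn\delta)\le Ce^{-cx^2n\delta^2}+e^{-n^c}$.

Let $\lambda(\theta)=(\mu/\sigma^2,-1/(2\sigma^2))$ be the natural parameter. Write $\hat\lambda_{kl}=\lambda(\hat\Delta^v_{kl})$, $\lambda^*_{kl}=\lambda(\Delta^*_{kl})$ and

$$D_{kl}=\sum_rn_r\,\mathrm{KL}(\Delta^*_{kr},\Delta^*_{lr})\asymp n\delta_{kl}^2.$$

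**Proposition 2.** In either setting of Proposition 1, suppose some decomposition gives $R=o_P(n^2\delta^2)$ with $T=T_n$. Then, after a relabeling, $\hat\Delta^v=\Delta^*+o_P(\delta)$. Moreover, uniformly over nodes $i$ with $z_i^*=k$ and over $l\ne k$,

$$s_{il}-s_{ik}=-(1+o_P(1))D_{kl}+\sum_r(\hat\lambda_{lr}-\hat\lambda_{kr})\cdot(W\hat\beta)_{ir}.\tag{3}$$

Let $\Delta^\circ$ consist of the block sample means and variances computed from the true labels. Define

$$h_n=n^2(n\delta)^{-p/2}.$$

Up to a constant, $h_n$ bounds the expected number of edges with $a_{ij}^2>n\delta$.

**Theorem 3.** Suppose Assumptions 1–3 hold.

(a) There is $c>0$ such that, with $r_n=h_n+ne^{-cn\delta^2}$ and after a relabeling,

$$\operatorname{err}(\hat z)=O_P(r_n),\qquad \hat\Delta^v-\Delta^\circ=O_P(r_n/n).$$

(b) Suppose also that $h_n\to\infty$ and $n\delta^2\succ\log n$. Suppose some heavy block $(k,r)$ and some label $l$ satisfy $\sigma^{*2}_{lr}-\sigma^{*2}_{kr}\ge c_0\delta$ and $\delta_{kl}\le C_0\delta$. Then $\operatorname{err}(\hat z)\ge ch_n$ whp.

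When $r_n\to0$, the estimated labels are exactly right whp, and $\hat\Delta^v$ differs from the oracle estimator by $o_P(1/n)$. No parameter is assumed known. The counting argument behind part (a) follows the contraction analyses of Refs. [7, 8].

For exact recovery we can also identify a constant. Note that $h_n\to0$ forces $p>4$. Define

$$V_{kl}=\sum_rn_r\operatorname{Var}_{a\sim F_{kr}}\Big(\log\frac{f_{\Delta^*_{lr}}(a)}{f_{\Delta^*_{kr}}(a)}\Big),\qquad J_{kl}=\max_{0\le\tau\le2}\Big(\tau D_{kl}-\frac{\tau^2}2V_{kl}\Big).$$

**Theorem 4.** Suppose Assumptions 1–3 hold, $h_n\to0$, and $\min_{k\ne l}J_{kl}\ge(1+\epsilon)\log n$ for some $\epsilon>0$. Then $\operatorname{err}(\hat z)=0$ whp.

For normal weights with $\delta_{kl}\to0$, $J_{kl}\sim D_{kl}/4$ is asymptotically the Chernoff information. The condition then matches the information-theoretic threshold of Ref. [11].

### 4.3 Optimal recovery by clipping

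The failures in Theorems 2 and 3(b) can often be avoided. For $p\ne4$, put

$$\bar p=\min\{p,4\},\qquad L_n=(n/\log n)^{1/\bar p},\qquad \delta_n^*=(\log n/n)^{1-2/\bar p}.$$

Let $\tilde z$ be the variational labels computed after clipping every weight to $[-L_n,L_n]$.

**Theorem 5.** (a) Suppose Assumptions 1 and 2 hold with $p\neq4$, $\delta\succ\delta_n^*$ and $\log T_n\prec n\delta^2$. Then $\operatorname{err}(\tilde z)=0$ whp.

(b) Let $2<p<4$, let $K$ divide $n$, and let $z^*$ be uniform over the labelings with equal community sizes. There are distributions satisfying Assumption 2, with variances tending to one and $\delta\sim\delta_n^*$, under which every estimator recovers the communities exactly with probability tending to zero.

For $p>4$, the order $\delta_n^*=(\log n/n)^{1/2}$ is already necessary for normal weights [11].

## 5 Examples

**Example 1.** Let the weights be normal, with fixed parameters and distinct rows, and let $\log T_n\prec n$. Assumption 2 holds for every $p$. Theorem 3 gives exact recovery and $d(\hat\Delta^v,\Delta^*)=O_P(n^{-2})$.

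**Example 2.** Let each $F_{kl}$ be a shifted and scaled Student distribution with $p>2$ degrees of freedom, and let $T_n=n$. Take $\Delta^*_{kl}=(0,1)+n^{-\gamma}\Gamma_{kl}$ with $0\le\gamma<1/2$. Here $\Gamma$ is fixed and symmetric with distinct rows, and its variance components are nonnegative and not all equal. With $p^*=4/(1-\gamma)$, Theorems 1–3 give Table 1.

**Table 1.** Behavior of the estimators in Example 2.

| Tail index | $\hat\Delta$ and $\hat\Delta^v$ | $\operatorname{err}(\hat z)$ |
|---|---|---|
| $p>p^*$ | consistent | $0$ whp |
| $p^*-2<p<p^*$ | consistent | of order $n^{2-2p/p^*}$ |
| $2<p<p^*-2$ | inconsistent | of order $n$ |

The two critical indices differ by exactly two. For $\gamma>0$, the exponent of the error jumps from $1-\gamma$ to $1$ as $p$ falls through $p^*-2$. By Theorem 5, clipping gives exact recovery for all $p>p^*/2$ (at $p=4$, apply it with a slightly smaller index).

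**Example 3.** Let all blocks have the same variance $\sigma^2$, let $T_n$ be bounded, and let Assumptions 1 and 2 hold with $p=8$. Then $V_{kl}=2D_{kl}$. Whatever the shapes of the distributions, Theorem 4 gives exact recovery under the Gaussian condition

$$\min_{k\ne l}\sum_rn_r(\mu^*_{kr}-\mu^*_{lr})^2\ge8(1+\epsilon)\sigma^2\log n.$$

## 6 Conclusions

Under heavy tails, the Gaussian variational estimator is governed by the number $h_n$ of edges whose squared weight exceeds $n\delta$. Individual errors appear once $h_n\succ1$, and consistency is lost once $h_n\succ n\delta$.

As in Ref. [1], the results concern global maximizers and a fixed number of communities. We keep the true variances of comparable size, whereas Ref. [1] nominally lets them range over $[T_n^{-1},T_n]$. We do not treat the critical order $n\delta\asymp M_n$. The lower bound in Theorem 3(b) needs unequal variances, and the clipping level uses $p$.

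## Appendix

Throughout, $q=p/2$, $b=n\delta$, $M=M_n$ and $\xi^t_{ij}=\xi(a_{ij})\mathbf 1\{a_{ij}^2\le t\}$. We use three known results.

*Bennett's and Bernstein's inequalities* [14]. Let $S$ be a sum of independent centered variables, each bounded by $B$, with total variance at most $V$. Then

$$P(|S|>x)\le2\big(eV/(Bx)\big)^{x/B},\qquad P(|S|>x)\le2e^{-c\min\{x^2/V,\,x/B\}}.$$

In particular, if $V\le B^2n^{-c}$, then $P(|S|>CB)\le n^{-2}$.

*Seginer's theorem* [15]. The expected operator norm of a rectangular matrix with i.i.d. centered entries is at most a universal constant times the expected largest Euclidean length of a row or column.

*The matrix Bernstein inequality* [16]. Let a symmetric $n\times n$ matrix have zero diagonal and independent centered entries above it, bounded by $B$ and with variances at most $v$. Then whp its norm is at most $C(\sqrt{nv\log n}+B\log n)$.

We also use the following identity, in which $\theta^*=\Delta^*_{z_i^*z_j^*}$:

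$$\log f_\theta(a_{ij})-\log f_{\theta^*}(a_{ij})=(\lambda(\theta)-\lambda(\theta^*))\cdot W_{ij}-\mathrm{KL}(\theta^*,\theta).\tag{A1}$$

**Proof of Lemma 1.** Put $\kappa=(p-2)/(2p+2)$. In the stated range of $t$,

$$nt^{-\min\{q,3\}}\le n^{-\kappa}.\tag{A2}$$

Integrating the tail bound gives $E|Y^t_{ij}|\le Ct^{1-q}$. This proves the second claim. It also shows that $\|EU^t\|=\|EY^t\|\le Cnt^{1-q}=o(t)$. The same integration, with (A2), gives

$$nE|\xi^t_{ij}|^4\le Ct^4n^{-\kappa},\qquad nE|\xi^t_{ij}|^2\le\begin{cases}Cn,&q>2,\\ Ct^2n^{-\kappa}\log n,&q\le2.\end{cases}\tag{A3}$$

Let $G=U^t-EU^t$. For fixed $i$, the variables $|G_{ij}|^2/t^2$ are independent and bounded by a constant. By (A3), their sum has mean at most $C$ and variance at most $Cn^{-\kappa}$. Bennett's inequality gives, for $x\ge1$,

$$P\Big(\max_i\sum_j|G_{ij}|^2>(C+x)t^2\Big)\le2n(Cn^{-\kappa})^{cx}.$$

Hence the expected largest row length of $G$ is at most $Ct$.

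Seginer's theorem now bounds each coordinate of each off-diagonal block of $G$. For a diagonal block $G'$, let $S$ be a uniformly random subset of its nodes, with coordinate projection $\Pi_S$. Since $G'$ has zero diagonal, $G'=4E_S[\Pi_SG'\Pi_{S^c}]$. For each $S$ the submatrix on $S\times S^c$ has i.i.d. entries, so the theorem applies again. Summing over the blocks gives $E\|G\|\le Ct$. ∎

**Proof of Proposition 1.** A labeling $z$ divides the nodes into the sets $\{i:z_i^*=k,\ z_i=k'\}$. A *cell* is the set of edges between two of these sets, or inside one of them. Each $z$ has at most $K^4$ cells, and at most $4^n$ cells occur over all $z$. Within a cell the weights are i.i.d.

By uniform integrability, there is a constant $L$ such that every weight clipped to $[-L,L]$ has variance at least $c_0/2$. By Bernstein's inequality, the clipped sample variance of a given cell with $N$ edges is below $c_0/4$ with probability at most $4e^{-cN}$. Clipping cannot increase a sample variance. So, for a large constant $C_1$, whp every cell with $N\ge C_1n$ has sample variance at least $c_0/4$. On the same event this also holds for the weights clipped at any level above $L$. The rest of the proof is deterministic.

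Fix a nonempty cell with $N$ edges, true parameter $\theta^*$ and fitted parameter $\theta$. Let $w$ be the average of $W$ over the cell. Then

$$N|w|\le\|U\|\sqrt N+\|Y\|_1.\tag{A4}$$

Let $\Lambda$ be the contribution of the cell to $\ell(z,\Delta)-\ell^*$. It suffices to show that

$$\Lambda\le CR-cN\min\{1,|\theta-\theta^*|^2\}.\tag{A5}$$

If $N<C_1n$, then $f_\theta\le\sqrt T$ gives $\Lambda\le\frac N2\log T+CN(1+|w|)\le CR$. Since $N\le CR$, (A5) follows.

If $N\ge C_1n$, let $\hat\theta$ be the sample mean and variance of the cell. Then

$$\Lambda=N\{\mathrm{KL}(\hat\theta,\theta^*)-\mathrm{KL}(\hat\theta,\theta)\}.$$

The sample variance is bounded below, so the formula for the normal divergence gives $\mathrm{KL}(\hat\theta,\theta^*)\le C\min\{|w|^2,|w|\}$. Considering which term of (A4) is larger, we get

$$N\,\mathrm{KL}(\hat\theta,\theta^*)\le C(\|U\|^2+\|Y\|_1).$$

The divergence dominates the squared Hellinger distance, and $\theta^*$ lies in a compact set. The triangle inequality therefore gives

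$$\mathrm{KL}(\hat\theta,\theta)+\mathrm{KL}(\hat\theta,\theta^*)\ge\tfrac12\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta^*}}\big)^2\ge c\min\{1,|\theta-\theta^*|^2\}.$$

The last three displays give (A5). ∎

**Proof of Theorem 1.** Let $\check\Delta$ be either estimator. Taking $\alpha$ uniform shows that the maxima of $\mathcal L$ and of $\log P_\Theta(A)$ are both at least $\max_{z,\Delta}\ell(z,\Delta)-n\log K$. On the other hand, $\mathcal L(\beta,\Theta)\le E_\beta\ell(z,\Delta)$ and $\log P_\Theta(A)\le\max_z\ell(z,\Delta)$. Hence

$$E_\beta\,\ell(z,\check\Delta)\ge\max_{z,\Delta}\ell(z,\Delta)-n\log K\ge\ell^*-n\log K.\tag{A6}$$

Here $\beta=\hat\beta$ for the variational estimator, and $\beta$ is a suitable point mass for the maximum likelihood estimator.

Put $\nu_{kk'}=n^{-1}\sum_{i:z_i^*=k}\beta_{ik'}$. Average (2), with $T=T_n$, over $z\sim\beta$. Adding the terms $i=j$ costs at most $n\le CR$, so whp

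$$\sum_{k,l,k',l'}\nu_{kk'}\nu_{ll'}\min\{1,|\check\Delta_{k'l'}-\Delta^*_{kl}|^2\}\le CR/n^2.\tag{A7}$$

Suppose $R=o_P(b^2)$. For each $k$, choose $\pi(k)$ with $\nu_{k\pi(k)}\ge c_0/K$. Then whp

$$\max_{k,l}|\check\Delta_{\pi(k)\pi(l)}-\Delta^*_{kl}|^2\le CR/n^2=o_P(\delta^2).\tag{A8}$$

If $\pi(k)=\pi(l)$ for some $k\neq l$, this would give $\delta_{kl}<\delta$. So whp $\pi$ is a permutation, and $d(\check\Delta,\Delta^*)\le CR/n^2$.

For (a), take $t=M$ in Lemma 1. Since $n^2M^{1-q}\le M^2$, we get $R=O_P(M^2+n\log T_n)=o_P(b^2)$.

For (b), take $t=n^{1/4}$, $U=U^t-EU^t$ and $Y=Y^t-EY^t$. The matrix Bernstein inequality gives $\|U\|=o_P(n)$. Uniform integrability gives $E\|Y\|_1=o(n^2)$. Thus $R=o_P(n^2)=o_P(b^2)$. ∎

**Proof of Theorem 2.** Here $n^{1/2}\prec M\prec n$ and $n^2M^{-q}=M$.

*Step 1: a false community gains order $M^2$.* Let $(r,r)$ be heavy. Choose $k\neq l$ with $\delta_{kl}=\delta$, named so that $l\ne r$. Start from $(z^*,\Delta^*)$ and give label $k$ to all of community $l$. Each edge parameter changes by at most $2\delta$. By (A1), (A4) and Lemma 1, $\ell$ changes by at most

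$$Cn^2\delta^2+C\delta\big(n\|U^M\|+\|Y^M\|_1\big)=o_P(M^2).$$

The number of edges inside community $r$ with $a_{ij}^2>M$ is binomial with mean at least $cM$. So, for a small constant $\eta_0$, whp we can choose $N_0=\lfloor\eta_0M\rfloor$ such edges. Let $S$ be the set of their endpoints.

Give $S$ the free label $l$. Set $\Delta_{ll'}=\Delta^*_{rl'}$ for $l'\ne l$, and $\Delta_{ll}=(\mu^*_{rr},2\sigma^{*2}_{rr})$. Only the at most $2N_0^2$ edges inside $S$ change density. The gain is

$$\sum_{\{i,j\}\subset S}\Big(\frac{(a_{ij}-\mu^*_{rr})^2}{4\sigma^{*2}_{rr}}-\frac{\log2}2\Big)\ge\frac{N_0M}{8\sigma^{*2}_{rr}}-N_0^2\ge cM^2,$$

provided $\eta_0$ is small. Since $n\prec M^2$, (A6) shows that either estimator satisfies, whp,

$$\max_z\ell(z,\check\Delta)\ge\ell^*+cM^2.\tag{A9}$$

*Step 2: nearly correct parameters gain less.* Fix $\zeta_n\to0$. Let $\mathcal D_n$ be the set of all $\Delta$ for which some map $\omega:[K]\to[K]$ satisfies

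$$\max_{k,l}|\Delta_{kl}-\Delta^*_{\omega(k)\omega(l)}|\le\zeta_n.$$

We claim that

$$\sup_{\Delta\in\mathcal D_n}\max_z\ell(z,\Delta)-\ell^*=o_P(M^2).\tag{A10}$$

Passing to a subsequence, assume $\Delta^*\to\Delta^\infty$. Call two labels equivalent if their rows of $\Delta^\infty$ agree. Consider any $z$ and $\Delta\in\mathcal D_n$ with $\ell(z,\Delta)\ge\ell^*$. All bounds below are uniform over such pairs.

The entries of $\Delta$ lie in a compact set, so (2) applies with a constant $T$. It gives $Q(z,\Delta)=O_P(M^2)=o_P(n^2)$. Let $\pi(k)$ be the most frequent label of $z$ in community $k$, and put $\varphi=\omega\circ\pi$. Since $\Delta^\infty$ has finitely many entries, whp

$$\Delta^\infty_{\varphi(k)\varphi(l)}=\Delta^\infty_{kl}\quad\text{for all }k,l.$$

Thus $\varphi$ sends inequivalent labels to inequivalent labels, and its image meets every equivalence class.

Call node $i$ *stray* if $\omega(z_i)$ is not equivalent to $\varphi(z_i^*)$. For such a node, the two rows of $\Delta^\infty$ differ in some column $\varphi(l)$. Its edges to the nodes of community $l$ labeled $\pi(l)$ therefore contribute at least $cn$ to $Q$. So there are $O_P(M^2/n)$ stray nodes. On every edge without a stray endpoint, the fitted and true parameters differ by $o(1)$.

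Fix $\eta\in(0,1)$ and put $t=\eta M$, which is in the range of Lemma 1 for large $n$. Sum (A1) over the edges, writing $W=U^t+Y^t$. Consider a cell with $N$ edges whose natural parameter has error of length $x$. There, the $U^t$ term and the divergence together contribute at most $x\sqrt N\|U^t\|-cNx^2\le C\|U^t\|^2$. Hence

$$\ell(z,\Delta)-\ell^*\le C\|U^t\|^2+o(1)\|Y^t\|_1+C\sum_{i\text{ stray}}\sum_j|Y^t_{ij}|.$$

The middle term is $o_P(M^2)$ by Lemma 1.

By (A2), a given node has $m$ or more edges with $a_{ij}^2>t$ with probability at most $(Cn^{-\kappa})^m$. So whp every node has at most a constant number of such edges. With $t'=\sqrt{nM}$, the last term is therefore at most

$$O_P(M^2/n)\,t'+C\|Y^{t'}\|_1=o_P(M^2).$$

Finally, $E\|U^t\|\le C\eta M$ and $\eta$ is arbitrary. This proves (A10).

*Step 3: conclusion.* By (A9) and (A10), $P(\check\Delta\in\mathcal D_n)\to0$ for every $\zeta_n\to0$. If $d(\check\Delta,\Delta^*)\le\zeta_n$, then $\check\Delta$ lies in the set $\mathcal D_n$ defined with tolerance $C\sqrt{\zeta_n}$. This proves inconsistency.

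Next fix $\eta>0$, and suppose $\sum_i\hat\beta_{ik'}\ge\eta n$ for all $k'$. Then each $k'$ has a label $\omega(k')$ with $\nu_{\omega(k')k'}\ge\eta/K$. Here $R=O_P(M^2+n\log T_n)=o_P(n^2)$. So, outside an event of vanishing probability, (A7) places $\hat\Delta^v$ in $\mathcal D_n$ for a suitable $\zeta_n\to0$. It follows that $\min_{k'}\sum_i\hat\beta_{ik'}=o_P(n)$. Since $\hat z_i=k'$ implies $\hat\beta_{ik'}\ge1/K$, the smallest estimated community has $o_P(n)$ nodes. ∎

**Proof of Lemma 2.** (a) The difference $(U^t\beta^*)_{ir}-X_{ir}$ is a centered sum of the terms $\xi^t_{ij}-\xi^{t_0}_{ij}$, plus a deterministic term of size $O(nt^{1-q})=o(t)$. The summands are bounded by $Ct$. Their total variance is at most $Cnt_0^{2-q}$ if $q>2$, and is bounded by (A3) if $q\le2$. In both cases it is at most $t^2n^{-c}$. Bennett's inequality and a union bound give the first claim.

The sum $\sum_j|\xi^t_{ij}|$ has mean at most $Cn$, summands at most $Cn$, and variance at most $n^{2-c}$. The same inequality gives the second claim.

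(b) Bernstein's inequality gives

$$P(|X_{ir}|>xb)\le4\exp\Big(-c\min\Big\{\frac{x^2b^2}{n\max_jE|\xi^{t_0}_{ij}|^2},\frac{xb}{t_0}\Big\}\Big).$$

We have $b/t_0\ge n^{1/10}$. If $q>2$, the first ratio is at least $cx^2n\delta^2$. If $q\le2$, it is at least $x^2n^{\kappa/2}$ for large $n$, by (A3) at $t=b\ge t_0$. ∎

**Proof of Proposition 2.** Relabel so that $\pi$ in (A8) is the identity. This gives the first claim, and also

$$\hat\lambda_{lr}-\hat\lambda_{kr}=\lambda^*_{lr}-\lambda^*_{kr}+o_P(\delta).\tag{A11}$$

Whp these differences have length at most $C\delta_{kl}$.

Keeping the terms $l'=l$ in (A7) gives $\sum_{k\ne k'}\nu_{kk'}\delta_{kk'}^2=o_P(\delta^2)$. Since $\delta_{kk'}\ge\delta$,

$$\sum_{k\ne k'}\nu_{kk'}=o_P(1),\qquad\sum_{k\ne k'}\nu_{kk'}\delta_{kk'}=o_P(\delta).\tag{A12}$$

In particular $\hat\alpha^v_k\ge c_0/2$ whp. As $R\ge n\log2$ forces $n\delta^2\to\infty$, the terms $\log\hat\alpha^v_k$ in (1) are negligible.

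The log-density is affine in $\xi(a_{ij})=m^*_{kz_j^*}+W_{ij}$. The terms involving $W_{ij}$ give the sum in (3). In the remaining term indexed by $(j,r)$, replace $m^*_{kz_j^*}$ by $m^*_{kr}$. We have $|m^*_{kr'}-m^*_{kr}|\le C\delta_{r'r}$. By (A11) and (A12), the total error is therefore $o_P(n\delta\,\delta_{kl})$. What remains is

$$\sum_r\Big(\sum_{j\ne i}\hat\beta_{jr}\Big)\big\{\mathrm{KL}(\Delta^*_{kr},\hat\Delta^v_{kr})-\mathrm{KL}(\Delta^*_{kr},\hat\Delta^v_{lr})\big\}.$$

The inner sum is $n_r+o_P(n)$. The expression in braces is $-\mathrm{KL}(\Delta^*_{kr},\Delta^*_{lr})+o_P(\delta_{kl}^2)$. This proves (3). ∎

**Proof of Theorem 3.** (a) Proposition 2 applies, as in the proof of Theorem 1(a). Let $u_i=1-\hat\beta_{iz_i^*}$. By (3) and (A11), there is $c_1>0$ such that whp, for all $i$,

$$\max_r|(W\hat\beta)_{ir}|\le2c_1b\quad\Longrightarrow\quad u_i\le Ke^{-cn\delta^2}.\tag{A13}$$

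Put $t=\eta b$ for a small constant $\eta$. A node that violates the left side of (A13) belongs to one of three sets:

- $B_1$, the endpoints of the edges with $a_{ij}^2>t$;
- $B_2$, the nodes with $\max_r|(U^t\beta^*)_{ir}|>c_1b$;
- $B_3$, the nodes with $\max_r|(U^t(\hat\beta-\beta^*))_{ir}|>c_1b$.

We have $E|B_1|\le C\eta^{-q}h_n$. For small $\eta$, Lemma 2(a) shows that whp each node of $B_2$ has $\max_r|X_{ir}|>c_1b/2$. Lemma 2(b) then gives $|B_2|=O_P(ne^{-cn\delta^2}+ne^{-n^c})$. This is $O_P(r_n)$, because $h_n\ge cn^{2-q}$.

By Lemma 1, $\|U^t\|\le\sqrt\eta\,b$ with probability at least $1-C\sqrt\eta$. On that event,

$$|B_3|\le Cb^{-2}\|U^t\|^2\sum_iu_i^2\le C\eta\sum_iu_i.\tag{A14}$$

Once $C\eta\le1/2$, (A13) and (A14) give

$$\sum_iu_i\le2\big(|B_1|+|B_2|+Kne^{-cn\delta^2}\big).\tag{A15}$$

Since $\eta$ can be arbitrarily small, $\sum_iu_i=O_P(r_n)$. A misclassified node has $u_i\ge1/2$, which proves the first claim.

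By Proposition 2, the variance constraint is inactive whp. So $\hat\Delta^v$ and $\Delta^\circ$ are the same smooth function of two weighted averages of the $\xi(a_{ij})$. The two weights of an edge differ by at most $u_i+u_j$, and both denominators are of order $n^2$. By Lemma 2(a), the numerators differ by at most $Cn\sum_iu_i+C\|Y^t\|_1$, and so do the denominators. Since $\|Y^t\|_1=O_P(bh_n)$, this bound is $O_P(nr_n)$. The second claim follows.

(b) Fix a large constant $C_2$. Whp the block $(k,r)$ contains at least $c_2h_n$ edges with $a_{ij}^2>C_2b$, where $c_2>0$ does not depend on $\eta$.

Discard each such edge that shares an endpoint with another edge of squared weight above $t$. By (A2), the expected number discarded is $O(n^3b^{-2q})=o(h_n)$. The remaining edges are disjoint.

Next discard those that meet $B_2\cup B_3$. Since $n\delta^2\succ\log n$, the set $B_2$ is empty whp and $\sum_iu_i=O_P(h_n)$. By (A14), at least $c_2h_n/2$ edges survive, with probability as close to one as we wish when $\eta$ is small and $n$ is large.

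Take a surviving edge with $z_i^*=k$ and $z_j^*=r$. Hold everything except rows $i$ and $j$ of $\beta$ at the maximizer. Up to a constant, $\mathcal L$ then equals $\sum_{k',r'}\beta_{ik'}\beta_{jr'}\Phi_{k'r'}$ plus the entropies of the two rows, where

$$\Phi_{k'r'}=s^-_{ik'}+s^-_{jr'}+\log f_{\hat\Delta^v_{k'r'}}(a_{ij}).$$

Here $s^-$ is the score (1) with the edge $\{i,j\}$ omitted.

Node $i$ has no other edge of squared weight above $t$ and lies outside $B_2\cup B_3$. So (3) and $\delta_{kl}\le C_0\delta$ give $s^-_{il}-s^-_{ik}\ge-Cn\delta^2$, with $C$ independent of $C_2$ and $\eta$. The variance gap and (A11) give

$$\log\frac{f_{\hat\Delta^v_{lr}}(a_{ij})}{f_{\hat\Delta^v_{kr}}(a_{ij})}\ge c\delta a_{ij}^2-C\delta(1+|a_{ij}|).$$

For large $C_2$, it follows that $\Phi_{lr}-\Phi_{kr}\ge n\delta^2$.

The two entropies total at most $2\log K$. Comparing the maximizer with the point mass at the largest entry of $\Phi$ gives $\hat\beta_{ik}\hat\beta_{jr}\,n\delta^2\le2\log K$. Hence $\hat\beta_{ik}\hat\beta_{jr}<K^{-2}$, and $i$ or $j$ is misclassified. Our labeling has only $o_P(n)$ errors, so whp it is the one that attains $\operatorname{err}(\hat z)$. Thus $\operatorname{err}(\hat z)\ge c_2h_n/2$ whp. ∎

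**Proof of Theorem 4.** Since $p>4$, we have $V_{kl}\le CD_{kl}$. Hence $J_{kl}\asymp D_{kl}$, and $n\delta^2\ge c\log n$.

Choose $t=o(b)$ with $t\ge M$ and $n^2t^{-q}\to0$. Then $Y^t=0$ whp. Lemmas 1 and 2 give $\|W\|=o_P(b)$ and, whp,

$$\max_{i,r}|(W\beta^*)_{ir}-X_{ir}|=o(b),\qquad\max_{i,r}|X_{ir}|\le Cb.$$

Choose $\zeta_n\to0$ with $\|W\|=o_P(\zeta_nb)$. As in (A14), the number of nodes with $\max_r|(W(\hat\beta-\beta^*))_{ir}|>\zeta_nb$ is at most $o_P(1)\sum_iu_i^2$. For every other node, with $z_i^*=k$, (3) and (A11) give whp

$$s_{il}-s_{ik}\le Z_{il}-(1-o(1))D_{kl},\qquad Z_{il}=\sum_r(\lambda^*_{lr}-\lambda^*_{kr})\cdot X_{ir}.$$

The $o(1)$ term can be taken deterministic. For $\tau\in[0,2]$ we have $\min\{1,e^{2x}\}\le e^{\tau x}$. So, for any deterministic $\tau_{kl}\in[0,2]$, whp

$$\sum_iu_i^2\le C\sum_{k\neq l}\sum_{i:z_i^*=k}\exp\big\{\tau_{kl}\big(Z_{il}-(1-o(1))D_{kl}\big)\big\}.\tag{A16}$$

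The variable $Z_{il}$ is a sum of independent centered terms bounded by $C\delta_{kl}n^{2/5}$. Since $p>4$, its variance is $V_{kl}+o(D_{kl})$. Whenever $\tau\delta_{kl}n^{2/5}\to0$, it follows that

$$\log Ee^{\tau Z_{il}}\le\tau^2\big(V_{kl}+o(D_{kl})\big)/2.$$

If $\delta_{kl}\le n^{-9/20}$, let $\tau_{kl}$ attain $J_{kl}$. Each corresponding term of (A16) has expectation at most $e^{-(1-o(1))J_{kl}}\le n^{-1-\epsilon/2}$.

Otherwise take $\tau_{kl}=c'n^{-9/20}/\delta_{kl}$ with $c'$ small. The expectation is then at most $\exp(-cn^{1/10})$.

Hence $\sum_iu_i^2\to0$ in probability, and whp no node is misclassified. ∎

**Proof of Theorem 5.** The truncation in (a) and the rare large values in (b) are standard devices in heavy-tailed mean estimation; see Ref. [17].

(a) Let $W$ be built from the clipped weights, and write $L=L_n$. Its entries are bounded by $CL^2$. Since $L^{\bar p}=n/\log n$, the tail bound gives

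$$n|EW_{ij}|\le CnL^{2-\bar p}=CL^2\log n,\qquad nE|W_{ij}|^2\le CnL^{4-\bar p}=CL^4\log n.$$

The matrix and scalar Bernstein inequalities show that whp

$$\|W\|+\max_{i,r}|(W\beta^*)_{ir}|\le CL^2\log n=Cn\delta_n^*=o(b).$$

Proposition 2 therefore applies with $U=W$ and $Y=0$. Repeat (A13)–(A15) with $W$ in place of $U^t$. The set $B_1$ is not needed and $B_2$ is empty, so $\sum_iu_i\le2Kne^{-cn\delta^2}$. This tends to zero, because $n\delta^2\succ n\delta_n^{*2}\ge\log n$.

(b) Put $\rho=\log n/n$. Between communities, let the weights be $N(0,1)$. Within a community, let a weight be $N(0,1)$ with probability $1-\rho$, and otherwise $\pm\rho^{-1/p}$ with a random sign. Assumption 2 holds, and $\delta=\rho^{1-2/p}-\rho\sim\delta_n^*$.

Call an edge *marked* if its weight is $\pm\rho^{-1/p}$. All labelings with equal sizes that keep every marked edge inside a community have the same likelihood. The other labelings with equal sizes have likelihood zero. So the posterior distribution is uniform on the former.

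Within each community, the marked edges form an Erdős–Rényi graph on $n/K$ nodes with edge probability $\rho$. Its number of isolated nodes has mean $n^{1-1/K+o(1)}$, and it tends to infinity in probability by the second moment method. Exchanging isolated nodes between two communities produces different partitions with the same posterior probability.

The largest posterior probability of a partition therefore tends to zero in probability. Its expectation bounds the success probability of every estimator. ∎
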